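# Resource Limits for Invariant Networks: Sharp Bounds on the Gains of Optimization at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing over transformations has been proposed as an exponentially cheaper route to invariance than sampling them. We determine how large the gain can be when cost is the number of linear filter responses read from the scene, the filters are arbitrary, and each response carries an error of up to $t$. For a known motif of resolution $n$ and a $d$-parameter family of bounded transformations, covering uses $O(n^d)$ responses. For $\log^2 n/n\lesssim t\ll 1$, we prove that the worst-case cost of the best adaptive method is, up to a factor $\log n$, equal to $n^dt^2$ for translations, rigid motions and similarities, and to $n^4t^2+n^6t^6$ for affine maps. Every motif has a fixed filter bank attaining these bounds, so adaptivity improves the worst case by at most a logarithm. On white-noise textures the optimal cost has order $(nt)^d$, and coarse-to-fine Gaussian smoothing attains it. The affine exponent comes from the endpoint inequality for the $k$-plane transform.

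## 1 Introduction

A vision system that recognizes a motif in an unknown pose must search a family of transformations. The direct approach is to cover the family with templates. For a motif $n$ pixels across and a family of dimension $d$, this takes about $n^d$ correlations.

Buchanan, Yan, Haber and Wright [BYHW22] proposed to replace covering by smoothed gradient descent, unrolled into a network with learnable filters. Their central experiment registers a textured motif to correlation $0.9$ under translations, rigid motions, similarities and affine maps ($d=2,3,4,6$), and optimization wins by a margin that grows quickly with $d$. Their convergence theorem concerns motifs with one spike per channel, and they leave a theory for textured motifs open. Since the filters can be learned, the limits of the approach cannot be found by analyzing Gaussian smoothing alone. We therefore ask:

> **With the best possible filters, how much cheaper than sampling can optimization be?**

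We answer this for the four families of that experiment, in a finite-precision model. A method correlates the scene with unit-norm filters of its choice and receives each response to within $t$. All other computation is free. Optimization is *adaptive*, since each filter depends on earlier responses. Sampling uses a *fixed bank*.

| Family | Covering | Worst motif, adaptive or fixed bank | White texture, fixed bank | White texture, adaptive |
|---|---|---|---|---|
| Translation | $n^2$ | $n^2t^2$ | $n^2t^2$ | $(nt)^2$ |
| Rigid | $n^3$ | $n^3t^2$ | $n^3t^2$ | $(nt)^3$ |
| Similarity | $n^4$ | $n^4t^2$ | $n^4t^2$ | $(nt)^4$ |
| Affine | $n^6$ | $n^4t^2+n^6t^6$ | $n^4t^2+n^6t^6$ | $(nt)^6$ |

**Table 1.** Responses needed to reach correlation $0.9$, for $\log^2n/n\lesssim t\ll1$. The last column is tight up to constants. The two before it are tight up to a factor $\log n$.

On white textures, the exponential gain over covering is real. It equals $t^{-d}$ up to constants, and no learned filter improves on Gaussian smoothing by more than a constant factor. On worst-case motifs, the gain is only $t^{-2}$ for all three families with $d\le4$, and it requires no optimization. Affine maps permit a larger gain on every motif, with a change of regime at $t=n^{-1/2}$. At fixed precision, the cost in every case retains the covering exponent $n^d$.

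These results count responses, and the lower bounds need $t>0$. We make no claim about exact arithmetic, and the upper bounds are not bounds on running time.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the main results. Section 5 extends the lower bounds to least-squares networks in clutter and to polynomial warps with any number of parameters. Proofs are in the appendices.

## 2 Related Work

**Guarantees for template optimization.** Vural and Frossard [VF13] quantify how smoothing enlarges the basin of attraction for translations. Yan et al. [YWW+23] continue [BYHW22] by proving that gradient descent on a signal manifold of curvature $\kappa$ converges from distance $1/\kappa$, which calls for about $\kappa^d$ initializations. They count inner products, as we do, and suggest that smoothing might remove the dependence on dimension. Kruse et al. [KDKD26] analyze a coarse-to-fine Newton method for volumes. These works give guarantees for particular algorithms. We know of no earlier matching bounds over all filters.

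**Query lower bounds.** Korman, Reichman and Tsur [KRT11] show that approximate affine matching of two unknown images takes $\tilde\Theta(n)$ exact pixel reads. Our model is instead the correlational form of the statistical query model [Kea98], and the adversary that answers zero is standard there [BFJ+94, Szö09]. The usual argument needs templates with pairwise correlations $O(t^2)$. For textures it stops near $t=n^{-1/2}$, because these correlations fluctuate at scale $1/n$. We bound the set of poses seen by an arbitrary filter directly.

**Chaos processes and integral geometry.** To pass below $t=n^{-1/2}$ we use the chaos inequality and covering argument of Krahmer, Mendelson and Rauhut [KMR14]. Gilles and Führ [GF25] apply these tools to sparse recovery from group orbits. Our geometric estimates use Kaufman's energy method [Kau68], the Plancherel computation behind wavelet admissibility, and the $k$-plane inequality of Drury and Christ [Dru84, Chr84].

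**Compressed template banks.** Random projections are known to preserve matched filtering [DDW+07, MR14], and affine maps can be estimated from tomographic projections [MFH+13]. Our bank combines these two ideas with length-squared sampling [FKV04]. What is new is the optimal count at precision $t$, for every motif.

## 3 A Cost Model: Filter Responses at Finite Precision

**Notation.** Images are real functions in $L^2(\mathbb R^2)$, so there are no interpolation artifacts. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Positive constants $c,C$ may change between occurrences and do not depend on $n$ or $t$. For $\tau=(A,b)$, acting by $\tau p=Ap+b$, put

$$U_\tau f=|\det A|^{-1/2}f\circ\tau^{-1},\qquad |\tau-\tau'|=\|A-A'\|+|b-b'|.$$

The operator $U_\tau$ is unitary. Let $\mathbb T_6=\{\tau:\|A-I\|\le\frac12,\ |b|\le1\}$, and let $\mathbb T_2\subset\mathbb T_3\subset\mathbb T_4$ be its translations, rigid motions and similarities. Each $\mathbb T_d$ carries Lebesgue measure $|\cdot|$ in its $d$ natural parameters. Differentiating along the segment from $\tau$ to $\tau'$ gives

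$$\|U_\tau f-U_{\tau'}f\|\le C|\tau-\tau'|\big(\|f\|+\|(1+|p|)\nabla f\|\big),\qquad \tau,\tau'\in\mathbb T_6.\tag{1}$$

### 3.1 Motifs, Methods and Costs

A *motif of resolution $n$* is an image $x$ supported in the unit disc with $\|x\|=1$ and $\|\nabla x\|\le Ln$. Here $L$ is a fixed constant, large enough to admit the textures below. The scene is $y=U_{\tau_\star}x$ for an unknown $\tau_\star\in\mathbb T_d$.

A *method* knows $x,n,t,d$ and may be randomized. It chooses unit-norm filters $w_1,\dots,w_Q$, receives numbers $r_i$ with

$$|r_i-\langle w_i,y\rangle|\le t,$$

and outputs $\hat\tau\in\mathbb T_6$. It *registers* $x$ if, for every $\tau_\star\in\mathbb T_d$ and every admissible choice of errors, $\langle U_{\hat\tau}x,U_{\tau_\star}x\rangle\ge0.9$ with probability at least $2/3$.

Let $Q_{\rm ad}(x)$ be the least such $Q$ when each filter may depend on earlier responses. Let $Q_{\rm bank}(x)$ be the least $Q$ when all filters are chosen in advance. By (1), covering gives $Q_{\rm ad}\le Q_{\rm bank}\le Cn^d$ for small $t$.

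Warping, interpolation, smoothing and masking are all linear in $y$. Hence a gradient step on a smoothed correlation objective costs $d$ responses, whatever filters have been learned. A convolution read at $k$ positions costs $k$ responses. Section 5.1 treats the quadratic term of a least-squares objective.

### 3.2 Two Random Textures

Divide $\Omega=[-\frac12,\frac12]^2$ into $n^2$ square pixels $\Omega_i$. Let $X=\sum_i g_i\mathbf 1_{\Omega_i}$, where $g\in\mathbb R^{n^2}$ is standard Gaussian. Fix a smooth $\phi\ge0$ supported in the unit disc with $\|\phi*\mathbf 1_{[0,1]^2}\|=1$, and put $\psi=\phi-\phi(\cdot-4e_1)$. Write $\phi_n=n^2\phi(n\,\cdot)$, and likewise $\psi_n$. Define

$$\Phi g=\phi_n*X,\qquad \Psi g=\psi_n*X,\qquad x_{\rm w}=\frac{\Phi g}{\|\Phi g\|},\qquad x_{\rm b}=\frac{\Psi g}{\|\Psi g\|}.$$

We call $x_{\rm w}$ the *white texture* and $x_{\rm b}$ the *band-pass texture*.

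For $\Theta\in\{\Phi,\Psi\}$, Young's inequality gives $\|\Theta\|\le C/n$ and $\|\nabla\Theta\|\le C$. Also $\mathbb E\|\Phi g\|^2=1$ and $\mathbb E\|\Psi g\|^2=2$. By Gaussian concentration, with probability $1-Ce^{-cn^2}$ both squared norms are within $0.01$ of their means and $\|g\|\le2n$. We include this event in all high-probability statements. On it, both textures are motifs of resolution $n$ for large $n$, and

$$x_{\rm w}-U_hx_{\rm w}=\lambda x_{\rm b},\qquad 1.4\le\lambda\le1.5,\tag{2}$$

where $h$ is translation by $4e_1/n$.

## 4 Optimal Costs for Textured Motif Registration

For a sufficiently large constant $C_0$ and a sufficiently small constant $c_0$, we assume

$$n\ge C_0,\qquad C_0\frac{\log^2n}{n}\le t\le c_0.\tag{3}$$

Set $F_d=n^dt^2$ for $d=2,3,4$, and $F_6=n^4t^2+n^6t^6$.

### 4.1 Worst-Case Motifs

**Theorem 4.1 (Arbitrary Motifs, Arbitrary Filters).** *Let $d\in\{2,3,4,6\}$ and assume (3).*

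*(a) Every motif $x$ of resolution $n$ satisfies $Q_{\rm bank}(x)\le CF_d\log n$. The bank can be taken deterministic.*

*(b) With probability at least $1-C/n$ over the texture, $Q_{\rm ad}(x_{\rm b})\ge cF_d$. This holds even if the errors arise only from rounding each response to the nearest multiple of $t$.*

The gain $t^{-2}$ has a simple source. One filter can superpose about $t^{-2}$ templates before a match drops below the precision. Part (b) says that for $d\le4$ nothing better is possible in the worst case.

Affine maps offer a second mechanism. Restricting a motif to a sector of frequencies of angle $1/R$ typically retains amplitude $R^{-1/2}$, and blurs the motif over $R$ pixels in one direction. Three of the six affine parameters move points only in that direction. One filter can therefore stand in for $R^3$ templates. Taking $R\asymp t^{-2}$ gives the gain $t^{-6}$, until $R$ reaches $n$.

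### 4.2 White Textures

**Theorem 4.2 (White Textures, Arbitrary Filters).** *Let $d\in\{2,3,4,6\}$ and assume (3). With probability at least $1-C/n$ over the texture,*

$$c(nt)^d\le Q_{\rm ad}(x_{\rm w})\le C(nt)^d,\qquad Q_{\rm bank}(x_{\rm w})\ge cF_d.$$

*The upper bound is attained by coarse-to-fine search with Gaussian-smoothed templates.*

This compares optimization with the best sampling scheme, rather than with covering alone. Up to a logarithm, the advantages for the four families are $1$, $t^{-1}$, $t^{-2}$ and $1+n^{-2}t^{-4}$.

### 4.3 How Many Poses Can One Filter See?

All the lower bounds above follow from one estimate. Define the *response set* of a filter by

$$S(w,x)=\{\tau\in\mathbb T_d:\ |\langle w,U_\tau x\rangle|\ge t/2\}.$$

Let $q=2$ for the band-pass texture with $d\le4$, and let $q=d$ in all other cases.

**Proposition 4.3 (Response Sets).** *Let $d\in\{2,3,4,6\}$ and $x\in\{x_{\rm w},x_{\rm b}\}$, and assume (3). With probability at least $1-C/n$,*

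$$\sup_{\|w\|=1}|S(w,x)|\le Cn^{-d}t^{-q}.$$

The supremum includes filters designed with full knowledge of the texture. Each of them responds on a volume of at most $Ct^{-q}$ covering cells.

## 5 Least-Squares Networks and Nonrigid Warps

### 5.1 Energy Terms in Clutter

The registration objective (2) of [BYHW22] has the form $\frac12\|\mathcal Ly-a\|^2$. The finite-rank operator $\mathcal L$ samples, warps, smooths and masks, while the texture of the motif enters only through $a$. The objective, and each of its partial derivatives, therefore consists of a known term, one filter response and one *energy* $\langle y,\Gamma y\rangle$. The cost-smoothed variant is a sum of such objectives and has the same form.

Energies do not help when the motif is camouflaged. Let $\Theta\in\{\Phi,\Psi\}$, let $x$ be the corresponding texture, and choose a constant $s$ with $\|\Theta\|\le s/n$. Consider the scene

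$$y=U_{\tau_\star}\Theta g+\nu,\tag{4}$$

where, given $\tau_\star$, the clutter $\nu$ is a centered generalized Gaussian field, independent of $g$, with covariance $s^2n^{-2}I-U_{\tau_\star}\Theta\Theta^*U_{\tau_\star}^*$. The clutter changes a fixed filter's response by $O(1/n)$ in standard deviation, which is well below $t$.

**Proposition 5.1 (Free Energies).** *Fix $K$, assume (3), and let $n$ be large in terms of $K$. Let $\mathcal G$ be a set of at most $n^K$ symmetric finite-rank operators, chosen independently of $g$. Suppose an adaptive method reads $Q$ responses of the scene (4), and also receives $\langle y,\Gamma y\rangle$ to within $t\|\Gamma\|_{HS}/n$ for every $\Gamma\in\mathcal G$. Then, for some admissible errors, its success probability is at most*

$$C(Q+1)n^{-d}t^{-q}+C/n.$$

*The probability is over $g$, $\nu$, the method's randomness and a uniform $\tau_\star\in\mathbb T_d$.*

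The energy tolerance matches that of a response to the filter $\Gamma y$, whose typical norm is $s\|\Gamma\|_{HS}/n$. With a fixed mask, and with poses and smoothing levels stored in $O(\log n)$ bits, only polynomially many energies can occur. So a network unrolled from these objectives and evaluated to these tolerances needs

$$(\text{number of initializations})\times(\text{depth})\ge cF_d$$

to succeed on the band-pass scenes (4) with probability $2/3$ at every pose. This holds for all step sizes and smoothing schedules. Energies whose operators are learned from the motif are not covered.

### 5.2 Polynomial Warps

Let $v_1,\dots,v_d$ be linearly independent polynomial vector fields of degree at most $k$, with $d\ge2$ and $k\ge1$. Consider $\tau_\theta p=p+\sum_i\theta_iv_i(p)$, where $\theta$ ranges over a ball so small that $\|D\tau_\theta-I\|\le\frac12$ on the unit disc. These maps act isometrically on motifs by $f\mapsto|\det D\tau_\theta^{-1}|^{1/2}f\circ\tau_\theta^{-1}$, and registration is defined as before.

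**Proposition 5.2 (Any Dimension).** *Assume (3), with all constants now depending on the family. With probability at least $1-C/n$, $Q_{\rm ad}(x_{\rm w})\ge c\,(nt^{2k})^d-1$.*

At fixed precision, covering is thus optimal up to a constant factor for each such family. We do not claim that this power of $t$ is sharp.

## 6 Discussion

In the response model, the saving over covering on these textures is set by the precision and by the geometry of the transformations. Three questions remain.

**Other motion models.** The sharp cost for homographies and for rigid motions of volumes is open. Our argument reduces the lower bound to a deterministic estimate like Lemma A.1.

**Arithmetic cost.** The bank of Theorem 4.1 reads few responses, but its decoder enumerates a net of poses. A decoder whose running time is close to the number of responses would make it a practical primitive. We also do not know whether the factor $\log n$ can be removed.

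**Natural spectra.** Natural images have more low-frequency energy than white textures, so their adaptive cost may be far smaller than $(nt)^d$. The sharp cost as a function of the power spectrum would tell a designer when an adaptive network is worth building.

## Appendix A: Proof of Proposition 4.3

We use four known facts.

**(F1)** ([Dru84, Chr84]; in this form, [Flo13, Theorem 3].) For $m$ on $\mathbb R^2\times\mathbb R^2$, the transform $Tm(A,b)=\int m(p,Ap+b)\,dp$ satisfies $\|Tm\|_{L^5(\mathbb R^6)}\le C\|m\|_{L^{5/3}}$.

**(F2)** ([KMR14, Theorem 3.5(a) and (2.1)], with Markov's inequality.) Let $\mathcal A$ be a bounded set of matrices with operator-norm covering numbers $N(\mathcal A,r)$. For $u\ge1$, with probability at least $1-e^{-u}$,

$$\sup_{M\in\mathcal A}\|Mg\|\le C\Big(\sup_{\mathcal A}\|M\|_{HS}+\int_0^\infty\!\sqrt{\log N(\mathcal A,r)}\,dr+\sqrt u\,\sup_{\mathcal A}\|M\|\Big).$$

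**(F3)** (Symmetrization and [Tro15, Theorem 4.1.1].) If $Z_1,\dots,Z_k$ are i.i.d. matrices with at most $D$ rows and columns and $\|Z_i\|\le\beta$, then $\mathbb E\|\frac1k\sum Z_i-\mathbb EZ_1\|\le C\beta\sqrt{\log(2D)/k}$.

**(F4)** (Bernstein's inequality.) For $u\ge1$, $\Pr(|g^*Mg-\operatorname{tr}M|>u\|M\|_{HS})\le2e^{-cu}$.

Call a real function $a$ on $\mathbb T_d$ a *$V$-average* if $|a|\le\mathbf 1_S/V$ for some set $S$ of measure $V$. Put $U(a)=\int a(\tau)U_\tau\,d\tau$. A filter with a large response set correlates with some $U(a)x$, so we show that all these averages are small. Throughout, $\Theta\in\{\Phi,\Psi\}$ generates $x$, and $\chi\in\{\phi,\psi\}$ is its kernel.

**Lemma A.1.** *Every $V$-average satisfies $\|U(a)\Theta\|_{HS}\le C(n^dV)^{-1/q}$.*

*Proof.* The map $g\mapsto nX$ is an isometry into $L^2(\Omega)$. Hence

$$\|U(a)\Theta\|_{HS}^2\le n^{-2}\int_\Omega\|k_p\|^2dp,\qquad k_p=U(a)\,\chi_n(\cdot-p).\tag{5}$$

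**Case $q=d$.** Let $\tau,\tau'$ be independent and uniform on $S$. The point $\tau p$ has the bounded density $m_p(z)=V^{-1}\int\mathbf 1_S(A,z-Ap)\,dA$, where there is no integration over $A$ if $d=2$. Since

$$|U_\tau\chi_n(\cdot-p)|(z)\le Cn^2\,\mathbf 1\{|z-\tau p|\le C/n\},$$

Young's inequality gives $\|k_p\|\le C\|m_p\|$. By (5), it suffices to prove

$$\mathcal E:=\int_\Omega\|m_p\|^2dp\le CV^{-2/d}.$$

For $d=2$ we have $\|m_p\|^2=1/V$.

For $d=3,4$, use $\|m_p\|^2=\lim_{\epsilon\to0}(\pi\epsilon^2)^{-1}\Pr(|\tau p-\tau'p|\le\epsilon)$. We claim that

$$\operatorname{area}\{p\in\Omega:|\tau p-\tau'p|\le\epsilon\}\le C\epsilon^2|\tau-\tau'|^{-2}.$$

This is trivial if $|\tau-\tau'|\le4\epsilon$ or the set is empty. Otherwise $|b-b'|\le\|A-A'\|+\epsilon$, so $\|A-A'\|\ge|\tau-\tau'|/4$. As $A-A'$ is multiplication by a complex number, the set lies in a disc of radius $\epsilon/\|A-A'\|$, which proves the claim. Fatou's lemma now gives, for every $r>0$,

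$$\mathcal E\le C\,\mathbb E|\tau-\tau'|^{-2}\le C(r^{-2}+r^{d-2}/V).$$

Take $r=V^{1/d}$.

For $d=6$, put $m(p,z)=\mathbf 1_\Omega(p)m_p(z)$. Then $\|m\|_1=1$ and $\|m\|_2^2=\mathcal E<\infty$. Because $m_p$ is the density of $\tau p$, we have $\mathcal E=V^{-1}\int_STm$. Hölder's inequality and (F1) give

$$\mathcal E\le CV^{-1/5}\|m\|_{5/3}\le CV^{-1/5}\|m\|_1^{1/5}\|m\|_2^{4/5}=CV^{-1/5}\mathcal E^{2/5}.$$

Thus $\mathcal E\le CV^{-1/3}$.

**Case $\chi=\psi$, $d\in\{3,4\}$.** With $\tilde a(A,\xi)=\int a(A,b)e^{-ib\cdot\xi}db$,

$$\hat k_p(\xi)=\int\tilde a(A,\xi)\,|\det A|^{1/2}\,\hat\psi(A^*\xi/n)\,e^{-iA^*\xi\cdot p}\,dA.$$

For fixed $\xi\ne0$ and any square-integrable $f$,

$$\int_\Omega\Big|\int f(A)e^{-iA^*\xi\cdot p}dA\Big|^2dp\le C|\xi|^{-(d-2)}\int|f|^2dA.\tag{6}$$

For $d=4$, this is Plancherel's theorem after the substitution $A\mapsto A^*\xi$, whose Jacobian is $|\xi|^2$. For $d=3$, choose orthonormal coordinates in which the phase is $|\xi|(p_1\cos\theta+p_2\sin\theta)$. For each $|p_1|\le1$, substitute $\theta\mapsto|\xi|\sin\theta$, whose derivative is at least $|\xi|/2$, and apply Plancherel's theorem in $p_2$.

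Since $\int\psi=0$, we have $|\hat\psi(\eta)|^2\le C\min(1,|\eta|^2)\le C|\eta|^{d-2}$. This cancels the power of $|\xi|$ in (6). Integrating in $\xi$ gives

$$\int_\Omega\|k_p\|^2dp\le Cn^{-(d-2)}\|a\|_2^2\le Cn^{-(d-2)}/V,$$

and (5) finishes the proof. ∎

**Lemma A.2.** *Fix $V$. With probability at least $1-C/n$, all $V$-averages simultaneously satisfy*

$$\|U(a)\Theta g\|\le C(n^dV)^{-1/q}+C\log^2n/n.$$

*Proof.* Take an $n^{-2}$-net $\tau_1,\dots,\tau_\ell$ of $\mathbb T_d$ with $\ell\le Cn^{2d}$. Let $\mathcal C$ be the convex hull of the operators $\pm U_{\tau_i}\Theta$. Their ranges span a space of dimension at most $\ell n^2$, so we may treat them as matrices. Each has norm at most $C/n$.

By (1), $\|(U_\tau-U_{\tau'})\Theta\|\le C|\tau-\tau'|$. Rounding $\tau$ to the net therefore replaces $U(a)\Theta$ by some $M\in\mathcal C$, with error at most $Cn^{-2}$ in operator norm. The error is at most $C/n$ in Hilbert–Schmidt norm, and at most $C/n$ when applied to $g$. By Lemma A.1, $M$ belongs to

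$$\mathcal A=\{M\in\mathcal C:\ \|M\|_{HS}\le C(n^dV)^{-1/q}+C/n\}.$$

We cover $\mathcal C$ by Maurey's method. By (F3), every element of $\mathcal C$ is within $r/n$ of an average of $\lceil Cr^{-2}\log n\rceil$ of its $2\ell$ generators. Also, $\mathcal C$ is a $C/n$-Lipschitz image of the unit $\ell_1$-ball in $\mathbb R^\ell$. Hence

$$\log N(\mathcal A,r/n)\le C\min\{r^{-2}\log^2n,\ \ell\log(1+C/r)\},$$

and the left side vanishes for $r\ge C$. Use the second bound for $r\le1/\ell$ and the first for larger $r$. The entropy integral is then at most $C\log^2n/n$. Apply (F2) with $u=\log n$. ∎

*Proof of Proposition 4.3.* Let $V=Kn^{-d}t^{-q}$ for a large constant $K$, and work on the event of Lemma A.2. Suppose that $|S(w,x)|\ge V$ for some unit $w$. Choose $S\subset S(w,x)$ of measure $V$, and let $a(\tau)=V^{-1}\mathbf 1_S(\tau)\operatorname{sign}\langle w,U_\tau x\rangle$. Then

$$t/2\le\langle w,U(a)x\rangle\le\|U(a)x\|\le CK^{-1/q}t+Ct/C_0.$$

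This is false when $K$ and $C_0$ are large. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Adaptive Methods (Theorems 4.1(b) and 4.2)

Fix a texture satisfying Proposition 4.3, and fix the method's randomness. Run the method with every response set to zero. It chooses filters $w_1,\dots,w_Q$ and outputs some $\hat\tau$. Put $w_{Q+1}=U_{\hat\tau}x$.

Suppose $\tau_\star$ lies outside $\bigcup_{i\le Q+1}S(w_i,x)$. Then every true response rounds to zero, so the real run coincides with this one. Its output has correlation below $t/2$ with the scene, and it fails. Averaging over a uniform $\tau_\star$ and over the method's randomness gives

$$2/3\le C(Q+1)n^{-d}t^{-q}.$$

By (3), $n^dt^q\ge(nt)^2$ is large, so $Q\ge cn^dt^q$.

For $x_{\rm w}$ this is $c(nt)^d$. For $x_{\rm b}$ and $d\le4$ it is $cF_d$. For $x_{\rm b}$ and $d=6$ it is $cn^6t^6$. A method for $\mathbb T_6$ also works on $\mathbb T_4$, which adds the bound $cn^4t^2$. ∎

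### B.2 Fixed Banks (Theorem 4.2)

Draw $\tau$ uniformly from $\{\tau\in\mathbb T_d:|b|\le\frac12\}$, so that $\tau h\in\mathbb T_d$. By (2),

$$\langle w,U_\tau x_{\rm w}\rangle-\langle w,U_{\tau h}x_{\rm w}\rangle=\lambda\langle w,U_\tau x_{\rm b}\rangle.$$

If $\tau$ avoids every $S(w_i,x_{\rm b})$, the exact responses at pose $\tau$ are therefore admissible at pose $\tau h$. Report them in both cases.

The two scenes are at distance at least $1.4$, while a successful output is within $\sqrt{0.2}<0.5$ of the scene. So no output succeeds for both. Adding the two success probabilities gives

$$4/3\le1+CQn^{-d}t^{-q},$$

where $q$ is the band-pass exponent. Hence $Q\ge cF_d$, using $\mathbb T_4\subset\mathbb T_6$ as before when $d=6$. ∎

### B.3 Proof of Proposition 5.1

We may assume $Q\le n^6$. Call $0$ the *null answer* to a filter, and $s^2n^{-2}\operatorname{tr}\Gamma$ the null answer to an energy. Report the null answer whenever it is admissible. The run in which all answers are null produces filters and an output that depend only on $g$ and the method's randomness.

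For every $\tau_\star$, the scene (4) is white noise of level $s/n$. By (F4), all null energies are admissible except with probability $2n^Ke^{-cnt}\le1/n$.

Given $g$, $\tau_\star$ and the method's randomness, each $\langle w_i,\nu\rangle$ is centered Gaussian with variance at most $s^2/n^2$. All of these are below $t/4$ in absolute value except with probability $2Qe^{-cn^2t^2}\le1/n$.

Finally, $\|\Theta g\|\le1.5$. So outside the $Q+1$ response sets of B.1, each signal term is below $3t/4$. When all these events hold, the real run is the null run and fails. Proposition 4.3 gives the stated probability. ∎

### B.4 Proof of Proposition 5.2

Inequalities (1) and (5) hold for this family, on images supported in the unit disc, by the same proofs. The warped kernel $U_{\tau_\theta}\phi_n(\cdot-p)$ has norm $Cn$ and is supported within $C/n$ of $\tau_\theta p$. Expanding the square in (5), with $\theta,\theta'$ independent and uniform on $S$, gives

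$$\|U(a)\Phi\|_{HS}^2\le C\,\mathbb E\operatorname{area}\{p\in\Omega:|\tau_\theta p-\tau_{\theta'}p|\le C/n\}.$$

A polynomial $P$ of degree at most $k$ satisfies $\sup_\Omega|P|\le(8/|E|)^k\sup_E|P|$ for every measurable $E\subset\Omega$ [BG73]. By linear independence, some coordinate of $\tau_\theta-\tau_{\theta'}$ has supremum norm at least $c|\theta-\theta'|$ on $\Omega$. Thus

$$\|U(a)\Phi\|_{HS}^2\le C\,\mathbb E(n|\theta-\theta'|)^{-1/k}\le C(n^dV)^{-1/(kd)},$$

where the last step splits the expectation at $|\theta-\theta'|=V^{1/d}$. This is Lemma A.1 with $q=2kd$. The proofs of Lemma A.2 and Proposition 4.3 are unchanged, and B.1 gives $Q+1\ge cn^dt^{2kd}$. ∎

## Appendix C: Proof of Theorem 4.1(a)

Fix a small constant $\delta$, and assume $1/n\le t\le\delta^2$. In this appendix, constants written $C$ do not depend on $\delta$. We first build a random bank that estimates $\langle y,U_\tau x\rangle$ to within $C\delta$, for any fixed $\tau$ and $\tau_\star$.

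**Sectors.** Let $R=1$ if $d\le4$, and $R=\min\{n,\lfloor\delta^4t^{-2}\rfloor\}$ if $d=6$. Partition the frequency plane into $R$ double sectors $W_j=-W_j$ of angle $\pi/R$. Let $u_j$ be a unit vector on the axis of $W_j$, and $v_j$ a perpendicular unit vector. Let $x_j$ be the part of $x$ with frequencies in $W_j$, and put

$$e_j=\|x_j\|^2,\qquad J=\{j:e_j\ge\delta^2/R\}.$$

Then $\sum_je_j=1$ and $\|\sum_{j\notin J}x_j\|\le\delta$.

**Nets.** Write $\tau^{-1}p=Bp+\beta$ and $H=[B\ \ \beta]\in\mathbb R^{2\times3}$. Define

$$\rho_j(\tau,\tau')=|u_j^*(H-H')|+R^{-1}|v_j^*(H-H')|.$$

Let $\mathcal N_j\subset\mathbb T_d$ be a $\delta/n$-net for $\rho_j$. When $d=6$, three coordinates need mesh $\delta/n$ and three need only mesh $R\delta/n$. In all cases, therefore, we can take $|\mathcal N_j|\le C(n/\delta)^dR^{-3}$. Let $\tau^j$ denote a point of $\mathcal N_j$ nearest to $\tau$.

**Groups.** For $j\in J$, let $k_j=\lfloor\delta^2e_j/t^2\rfloor$, which is at least $1$ by the choice of $R$. Split $\mathcal N_j$ into $R$ classes according to which sector contains $B^*u_j$. Split each class into groups of size $k_j$, with at most one smaller group. The number of groups is at most

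$$R+|\mathcal N_j|/k_j\le R+C_\delta\,n^dt^2R^{-2}\le C_\delta F_d.\tag{7}$$

To each group attach the space $E$ spanned by the images $U_{\tau'}x_j$ for $\tau'$ in the group.

**One trial.** Draw $j$ with probability $e_j$. If $j\notin J$, the estimate is $Z_\tau=0$. Otherwise, draw a standard Gaussian vector $\gamma\in E$ for each group, read the response to $\gamma/\|\gamma\|$, and multiply it by $\|\gamma\|$. This gives a number $r$ within $t\|\gamma\|$ of $\langle\gamma,y\rangle$. Using the group that contains $\tau^j$, set

$$Z_\tau=r\,\langle\gamma,U_{\tau^j}x_j\rangle/e_j.$$

The filters depend on neither $y$ nor $\tau$.

**Bias.** Fix $\tau$, and put

$$Y(\eta)=|\hat y(\eta)|+\frac{|\eta|}{n}\big(|\hat y(\eta)|+|\nabla\hat y(\eta)|\big).$$

The scene has bounded support and $\|\nabla y\|\le Cn$, so $\|Y\|\le C$. Let $W_j'$ consist of the frequencies within angle $C_1/R$ of the line through $B^*u_j$, for a large absolute constant $C_1$. Put $\alpha_j=\|Y\|_{L^2(W_j')}$. The matrix $B$ has condition number at most $3$, so these lines are $c/R$-separated. Hence the sets $W_j'$ have bounded overlap, and

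$$\textstyle\sum_j\alpha_j^2\le C.\tag{8}$$

Let $H_s=[B_s\ \ \beta_s]$, for $0\le s\le1$, run linearly from $H(\tau)$ to $H(\tau^j)$. By the definition of $\rho_j$,

$$\|\dot H_s\|\le R\delta/n\le\delta,\qquad |\xi^*\dot H_s|\le2\delta|\xi|/n\quad(\xi\in W_j).$$

Thus $B_s$ stays well conditioned, and $B_s^*W_j\subset W_j'$. The function

$$(\det B_s)^{1/2}e^{-i\beta_s\cdot\xi}\,\hat y(B_s^*\xi)$$

runs from the Fourier transform of $U_\tau^*y$ to that of $U_{\tau^j}^*y$. On $W_j$, its derivative in $s$ has modulus at most $C\delta\,Y(B_s^*\xi)$. Integrating in $s$ and applying the Cauchy–Schwarz inequality gives

$$|\langle y,U_\tau x_j-U_{\tau^j}x_j\rangle|\le C\delta\alpha_j\sqrt{e_j}.$$

Summing over $j\in J$ and using (8),

$$\Big|\langle y,U_\tau x\rangle-\sum_{j\in J}\langle y,U_{\tau^j}x_j\rangle\Big|\le C\delta.\tag{9}$$

Let $Z_\tau^0$ be the estimate computed from exact responses. Its expectation is the sum in (9).

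**Variance.** The image $U_{\tau'}x_j$ has frequencies in $B'^*W_j$. If $\tau'$ is in the same class as $\tau^j$, this sector lies within angle $C/R$ of the line through $B^*u_j$, and so inside $W_j'$. The projection of $y$ onto the relevant space $E$ therefore has norm at most $\alpha_j$. By the Gaussian fourth-moment bound and (8),

$$\mathbb E(Z_\tau^0)^2\le\sum_{j\in J}e_j\cdot\frac{3\alpha_j^2e_j}{e_j^2}\le C.$$

**Response errors.** For all admissible errors, $|Z_\tau-Z_\tau^0|\le D_\tau$, where $D_\tau=t\|\gamma\|\,|\langle\gamma,U_{\tau^j}x_j\rangle|/e_j$ for $j\in J$ and $D_\tau=0$ otherwise. Since $\dim E\le k_j$,

$$\mathbb ED_\tau\le\sum_{j\in J}t\sqrt{k_je_j}\le\delta.$$

**Amplification.** Average $\lceil\delta^{-2}\rceil$ independent trials. Apply Chebyshev's inequality to $Z_\tau^0$ and Markov's inequality to $D_\tau$. With probability at least $3/4$, the average is within $C\delta$ of $\langle y,U_\tau x\rangle$ for all admissible errors at once. Taking the median of $O(\log n)$ such averages makes the failure probability smaller than any prescribed inverse power of $n$.

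Carry out this construction for tolerance $2t$. Let $\mathcal N$ be a $ct/n$-net of $\mathbb T_d$, which has polynomial size. By a union bound, some realization of the bank is accurate for all $\tau,\tau_\star\in\mathcal N$. Fix that realization, and output the $\tau\in\mathcal N$ with the largest estimate.

By (1), every scene is within $t$ of a scene whose pose lies in $\mathcal N$, and its responses are admissible for that scene at tolerance $2t$. The output therefore has correlation at least $1-C\delta-t\ge0.9$. By (7), the bank has $O(F_d\log n)$ filters. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4.2

Let $G_\sigma$ be the Gaussian density with covariance $\sigma^2I$. For a small constant $\epsilon$, put $\sigma_0=\epsilon/(nt)$. By (3), $1/n\le\sigma_0\le1/\log^2n$. We use the scales $\sigma=2^{-i}\sigma_0\ge1/n$ and the scores

$$f_\sigma(\tau)=n^2\sigma^2\big\langle U_\tau(G_\sigma*\Phi g),\,U_{\tau_\star}\Phi g\big\rangle.$$

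**Measuring the score.** The columns $\varphi_i=\phi_n*\mathbf 1_{\Omega_i}$ of $\Phi$ are nonnegative and have mass $\|\phi\|_1n^{-2}$. By Young's inequality, $\|G_\sigma*\Phi\|_{HS}\le C/(n\sigma)$. Gaussian concentration then gives $\|G_\sigma*\Phi g\|\le C/(n\sigma)$ with probability at least $1-e^{-c/\sigma^2}$. On this event, one response determines $f_\sigma(\tau)$ to within $Ctn\sigma\le C\epsilon$.

**Concentration.** The score is a quadratic form in $g$ with Hilbert–Schmidt norm at most $n^2\sigma^2\|G_\sigma*\Phi\|_{HS}\|\Phi\|\le C\sigma$. By (1), the score and its mean are $Cn^3$-Lipschitz in $(\tau,\tau_\star)$ when $\|g\|\le2n$. Apply (F4) with $u=C\log n$ on an $n^{-4}$-net of pairs. With probability at least $1-C/n$, at all scales and for all $\tau,\tau_\star$,

$$|f_\sigma-\mathbb Ef_\sigma|\le C\sigma\log n+C/n\le\epsilon.$$

**The mean.** Choose a pixel $i$ uniformly, and draw $p,p'$ independently with density proportional to $\varphi_i$. Changing variables in each term $\langle U_\tau(G_\sigma*\varphi_i),U_{\tau_\star}\varphi_i\rangle$ gives

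$$\mathbb Ef_\sigma(\tau)\asymp\mathbb E_{p,p'}\exp\big(-|\tau^{-1}\tau_\star p-p'|^2/2\sigma^2\big).$$

Here $p$ has a bounded density on the unit disc, $|p-p'|\le4\sigma$, and $|\tau^{-1}\tau_\star p-p|\asymp|\tau_\star p-\tau p|$. It follows that $\mathbb Ef_\sigma(\tau)\ge c_1>0$ whenever $|\tau-\tau_\star|\le\sigma$. For every $\tau$,

$$\mathbb Ef_\sigma(\tau)\le C\int_{|p|\le1}e^{-c|\tau p-\tau_\star p|^2/\sigma^2}dp\le\frac{C\sigma}{|\tau-\tau_\star|}.$$

To check the last step, suppose first that $|b-b_\star|\ge2\|A-A_\star\|$. Then $|\tau p-\tau_\star p|\ge|\tau-\tau_\star|/3$ throughout the disc. Otherwise $\|A-A_\star\|\ge|\tau-\tau_\star|/3$, and we integrate first along the top singular direction of $A-A_\star$.

**The search.** Choose $\epsilon$ so that each measured score is within $c_1/3$ of its mean. If a list of candidates contains a pose within $\sigma$ of $\tau_\star$, its highest-scoring member has mean score at least $c_1/3$. That member is therefore within $C_2\sigma$ of $\tau_\star$.

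Begin with a $\sigma_0$-net of $\mathbb T_d$, which has $O((nt)^d)$ points. After each scale, cover the ball of radius $C_2\sigma$ about the winner by a $\sigma/2$-net of constant size, and halve $\sigma$. After the last scale, the winner is within $C/n$ of $\tau_\star$.

Finally, test the unsmoothed templates on a $c/n$-net of this last ball, which also has constant size. By (1), the best of them has correlation at least $0.99-2t\ge0.9$. The total number of responses is $O((nt)^d+\log n)$, which is $O((nt)^d)$ by (3). ∎
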